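\documentclass[aps,pre,onecolumn,10pt,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newcommand{\W}{\bm{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\lv}{\bm{l}}
\newcommand{\rv}{\bm{r}}
\newcommand{\vv}{\bm{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{The Cascade from a Commutator: A Short Proof of the Rank Transitions\\ in Regularized Deep Linear Networks with Aligned Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deep linear networks with weight decay are among the few learning systems whose phases can be computed exactly. Ladewig, Ersoy and Wiesner found that, for aligned data covariances and no architectural bottleneck, lowering the regularization produces a cascade of rank transitions, with one Landau potential per feature and an explicit Hessian spectrum. We give a short, self-contained proof of this result. Its main tool is one commutator identity for the gradient. Evaluating the identity locates the critical points, and differentiating it reduces the Hessian to blocks of size at most two, for all depths at once. The global transitions and the spectrum at aligned critical points are obtained for all aligned full-rank data, whitened or not. The complete list of critical points and of metastable phases requires an ordering condition, which whitened inputs always satisfy. We show that this condition cannot be dropped.
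\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A solvable model is most useful when one can see why it is solvable. In deep linear networks the strength $\beta$ of an $L_2$ regularizer acts as an external field. For scalar outputs it drives an onset-of-learning transition, which is continuous for one hidden layer and discontinuous for more \cite{ZiyinUeda,ZiyinLiMeng}; see \cite{Chakravarty} for other regularizers. Ladewig, Ersoy and Wiesner \cite{LEW} treated vector outputs and found a \emph{cascade} of such transitions, one for each singular direction of the data. They also computed the Hessian spectrum for whitened inputs, by assembling vectorized second derivatives for two, three and then $n$ layers. A symmetry-based account of the Hessian sectors for one hidden layer is given in \cite{ELW}.

The closest rigorous results concern whitened inputs. Chen, Jiang and Wang \cite{CJW} determine and classify all critical points. They also allow narrow layers, rank-deficient targets and layer-dependent regularization, which lie outside the setting of \cite{LEW} and of this paper. Kamber and Parhi \cite{KP} obtain the global minimizers from a Schatten-penalized problem, and the Hessian spectrum for scalar factorizations.

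Here we prove the static result of \cite{LEW} from first principles. We keep its division into three questions:
\begin{enumerate}
\item[\textbf{(P)}] Which state is optimal at a given $\beta$, and where does its rank change?
\item[\textbf{(OP)}] Why do singular values suffice as order parameters?
\item[\textbf{(MM)}] What is the curvature at a critical point, and which critical points are stable?
\end{enumerate}

\noindent\textbf{Summary of the Argument}

\noindent We place all layers in one matrix $\Theta$. The commutator of the gradient with $\Theta^T$ then telescopes to the two-term expression \eqref{eq:master}.
\begin{enumerate}
\item[\textbf{(P)}] Optimal networks are balanced. One use of Jensen's inequality then decouples the features.
\item[\textbf{(OP)}] The hidden blocks of \eqref{eq:master} balance a critical point. Under the ordering condition \eqref{eq:order}, the two outer blocks align it with the data.
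\item[\textbf{(MM)}] In the derivative of \eqref{eq:master}, the hidden blocks give the eigenvalues $0$ and $4\beta$, and the outer blocks give the massive modes. No Kronecker products or matrices of second derivatives are needed. Stability is read off from the spectrum.
\end{enumerate}

Several ingredients are borrowed. The matrix $\Theta$ is the adjacency matrix of Wendin and Altafini \cite{WA}. The hidden blocks of \eqref{eq:master} are the familiar balancing law \cite{ACH,WA,LM}, and differentiating a symmetry relation to constrain a Hessian is standard \cite{Kunin}. The reduction of weight decay to a Schatten penalty is known \cite{DKS,KP}, as is the argument we use for one hidden layer \cite{BMP}. For whitened inputs, our alignment step amounts to the simultaneous singular value decomposition of Eckart and Young \cite{EY}. The simplification comes from keeping the \emph{outer} blocks of the identity, which are not symmetries of the loss, and using them for both the critical points and the Hessian.

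\subsection{Model Setup \& Data}

There are $n\ge2$ layers $W^{(k)}\in\mathbb R^{d_k\times d_{k-1}}$, with macrostate $\W=W^{(n)}\cdots W^{(1)}$. All hidden widths are at least $m:=\min(d_0,d_n)$. Write $K=\Sigma_{xx}$ and $Y=\Sigma_{yx}$, and let $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ be the Frobenius product and norm. Up to the constant $\tr\Sigma_{yy}$, the regularized mean squared error is
\begin{equation}
\cL=\tr(\W K\W^T)-2\ip{Y}{\W}+\beta\sum_{k=1}^n\|W^{(k)}\|^2,\qquad\beta>0 .
\end{equation}
As in \cite{LEW}, the data have full rank and are \textbf{aligned}: for some orthonormal bases $(\rv_j)$ of $\mathbb R^{d_0}$ and $(\lv_j)$ of $\mathbb R^{d_n}$,
\begin{equation}
K=\sum_{j\le d_0}\kappa_j\rv_j\rv_j^T,\qquad Y=\sum_{j\le m}\eta_j\lv_j\rv_j^T,\qquad \kappa_j,\eta_j>0 .\label{eq:align}
\end{equation}
Put $\rho_j=\eta_j^2/\kappa_j$. The data are \textbf{ordered} if the features can be numbered so that
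\begin{equation}
\eta_1\ge\dots\ge\eta_m\qquad\text{and}\qquad\rho_1\ge\dots\ge\rho_m ,\label{eq:order}
\end{equation}
and we then use such a numbering. Whitened data ($K=I$) are aligned and ordered.

Indices $a,b\le m$ are \emph{tied} if $(\eta_a,\kappa_a)=(\eta_b,\kappa_b)$. Rotating the $\rv_j$ and the $\lv_j$ jointly within a tied class preserves \eqref{eq:align}. For $j>m$ we set $\eta_j=\rho_j=0$, and we read a basis vector that does not exist as zero.

\subsection{Symmetries \& the Commutator Identity}

Let $V=V_0\oplus\dots\oplus V_n$ with $V_k=\mathbb R^{d_k}$, and extend all matrices by zero to $V$. A microstate is the matrix $\Theta$ whose block from $V_{k-1}$ to $V_k$ is $W^{(k)}$. Thus $\W=\Theta^n$. Perturbations $X$ have the same block shape as $\Theta$. The derivative $J$ of $\Theta\mapsto\W$ and its adjoint are
\begin{equation}
JX=\sum_{k=1}^n\Theta^{n-k}X\Theta^{k-1},\qquad J^*E=\sum_{k=1}^n(\Theta^T)^{n-k}E(\Theta^T)^{k-1}\quad(E:V_0\to V_n).
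\end{equation}
With the residual $N=\W K-Y$, the gradient is
\begin{equation}
\tfrac12\nabla\cL=J^*N+\beta\Theta .\label{eq:grad}
\end{equation}
The commutator of $J^*E$ with $\Theta^T$ telescopes:
\begin{equation}
[J^*E,\Theta^T]=[E,\W^T].\label{eq:tele}
\end{equation}
Hence, at every point of parameter space,
\begin{equation}
\boxed{\ \tfrac12[\nabla\cL,\Theta^T]=[N,\W^T]+\beta[\Theta,\Theta^T].\ }\label{eq:master}
\end{equation}
Both sides are block diagonal, and $[N,\W^T]$ has blocks only on $V_0$ and $V_n$. We call $\Theta$ \emph{balanced} if the hidden blocks of $[\Theta,\Theta^T]$ vanish, that is, if $W^{(k)}W^{(k)T}=W^{(k+1)T}W^{(k+1)}$ for $0<k<n$.

A block-diagonal $A$ generates the change of bases $\Theta\mapsto e^{tA}\Theta e^{-tA}$. Its direction $[A,\Theta]$ satisfies
\begin{equation}
\ip{X}{[A,\Theta]}=\ip{[X,\Theta^T]}{A}.\label{eq:dual}
\end{equation}
We call $A$ \emph{hidden} if its blocks on $V_0$ and $V_n$ vanish. Hidden generators leave $\W$ unchanged.

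\subsection{Outline}

Section~\ref{sec:main} states the theorem, locates the transitions and settles stability. Section~\ref{sec:disc} shows that the ordering condition is needed. Critical points and optima are derived in App.~\ref{app:crit}, and the spectrum in App.~\ref{app:hess}. The appendices do not use the stability results.

\section{Phases, Transitions \& Stability}\label{sec:main}

\noindent\textbf{Overview:} An \emph{aligned state} carries each feature in a set $\cS\subseteq\{1,\dots,m\}$ through the network with a constant gain $\sigma_j>0$:
\begin{equation}
\Theta=\sum_{j\in\cS}\sigma_j\sum_{k=1}^n\vv_j^{(k)}\vv_j^{(k-1)T}.\label{eq:chain}
\end{equation}
Here $(\vv_j^{(k)})_{j\in\cS}$ is orthonormal in $V_k$, and $\vv_j^{(0)}=\rv_j$, $\vv_j^{(n)}=\lv_j$ for some bases satisfying \eqref{eq:align}. We put $r=|\cS|$ and $\sigma_j=0$ for $j\notin\cS$. The Landau potentials and their minima are
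\begin{equation}
L_j(\sigma)=\kappa_j\sigma^{2n}-2\eta_j\sigma^n+n\beta\sigma^2,\qquad \ell_j=\min_{\sigma\ge0}L_j(\sigma)\le0\qquad(j\le m).
\end{equation}
For $n=2$ put $\beta_j^*=\eta_j$. For $n\ge3$ put
\begin{equation}
\beta_j^*=\frac{(n-2)^{1-2/n}}{(n-1)^{2-2/n}}\,\frac{\eta_j^{2-2/n}}{\kappa_j^{1-2/n}},\qquad
\beta_j^{\rm det}=\frac{n(n-2)^{1-2/n}}{(2n-2)^{2-2/n}}\,\frac{\eta_j^{2-2/n}}{\kappa_j^{1-2/n}} .\label{eq:thresholds}
\end{equation}
Finally, for $a\in\cS$ and any $b$, let $h_p=\sum_{k=0}^{p-1}\sigma_a^{2k}\sigma_b^{2(p-1-k)}$ and define
\begin{equation}
z_{ab}=z_{ba}=h_n,\qquad
c_{ab}=c_{ba}=\begin{cases}-\beta\,h_{n-1}/(\sigma_a\sigma_b)^{n-2},&b\in\cS,\\ -\eta_b\,\sigma_a^{n-2},&b\notin\cS.\end{cases}\label{eq:zc}
\end{equation}

\begin{theorem}
Let the data be aligned and of full rank, let all hidden widths be at least $m$, and let $\beta>0$.
\begin{enumerate}
\item[\textbf{(P)}] For $0\le p\le m$, the minimum of $\cL$ subject to $\rank\W\le p$ is the sum of the $p$ smallest $\ell_j$. If $n=2$, or if $\beta$ differs from every $\beta_j^*$, then each $L_j$ has a unique minimizer $\sigma_j^*\ge0$, and the global minima of $\cL$ are exactly the aligned states with $\sigma_j=\sigma_j^*$. Their rank is $\#\{j:\beta<\beta_j^*\}$. The onset of $\sigma_j^*$ is continuous with exponent $1/2$ for $n=2$, and is a jump for $n\ge3$. For ordered data, $\ell_1\le\dots\le\ell_m$ and $\beta_1^*\ge\dots\ge\beta_m^*$.

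\item[\textbf{(OP)}] An aligned state has loss $\sum_jL_j(\sigma_j)$. It is critical if and only if $L_j'(\sigma_j)=0$ for all $j$. For ordered data there are no other critical points.

\item[\textbf{(MM)}] (a) At a critical aligned state the Hessian has the spectrum in Tab.~\ref{tab}. The critical points with the same macrostate are parametrized by one orthonormal $r$-frame in each hidden layer.

(b) For $n=2$, every critical point is a global minimum or a strict saddle.

(c) Let $n\ge3$ and let the data be ordered. Call $\cS$ \emph{leading} if it equals $\{1,\dots,r\}$ up to permutations of tied indices. A critical point is a local minimum if $\cS$ is leading and $L_j''(\sigma_j)>0$ for all $j\in\cS$. It is a strict saddle if $\cS$ is not leading or some $L_j''(\sigma_j)<0$. In the remaining case, which requires $\beta=\beta_j^{\rm det}$ for some $j$, it is a non-strict saddle.
\end{enumerate}
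\end{theorem}

A saddle is \emph{strict} if its Hessian has a negative eigenvalue. There are no local maxima, since $\cL$ is strictly convex in each single layer.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l}
\textbf{sector}&\textbf{eigenvalue}&\textbf{multiplicity}\\\hline
\multicolumn{3}{l}{\textbf{massive}}\\\hline
$a\in\cS$&$2n\kappa_a\sigma_a^{2n-2}-2(n-2)\beta=L_a''(\sigma_a)/n$&$1$ each\\
$a<b\le m$, $\{a,b\}\cap\cS\ne\emptyset$&$(\kappa_a+\kappa_b)z_{ab}+2\beta\pm\sqrt{(\kappa_a-\kappa_b)^2z_{ab}^2+4c_{ab}^2}$&$1$ each\\
$a\in\cS$, $m<b\le d_0$&$2(\kappa_b\sigma_a^{2n-2}+\beta)$&$1$ each\\
$a\in\cS$, $m<b\le d_n$&$2\eta_a\sigma_a^{n-2}$&$1$ each\\\hline
\multicolumn{3}{l}{\textbf{symmetry}}\\\hline
broken&$4\beta$&$\sum_{k=1}^{n-1}[\frac12r(r+1)+r(d_k-r)]$\\
unbroken&$0$&$\sum_{k=1}^{n-1}[\frac12r(r-1)+r(d_k-r)]$\\\hline
\multicolumn{3}{l}{\textbf{null}}\\\hline
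$n\ge3$&$2\beta$&$\sum_{k=1}^n(d_k-r)(d_{k-1}-r)$\\
$n=2$, $b\le m$, $b\notin\cS$&$2(\beta\pm\eta_b)$&$d_1-r$ each\\
$n=2$, $b>m$&$2\beta$&$|d_0-d_2|(d_1-r)$ in total
\end{tabular}
\caption{Hessian spectrum at a critical aligned state. For $K=I$ the second row becomes $2(z_{ab}+\beta\pm c_{ab})$. This gives the off-diagonal eigenvalues of \cite{LEW} when $a,b\in\cS$, and its exchange eigenvalues $2\sigma_a^{n-2}(\eta_a\pm\eta_b)$ when only $a\in\cS$.}
\label{tab}
\end{table}

The two ordering statements in (P) are immediate. The threshold $\beta_j^*$ is a constant multiple of $\eta_j^{2/n}\rho_j^{1-2/n}$. The rescaled potential $L_j(\eta_j^{-1/n}t)=t^{2n}/\rho_j-2t^n+n\beta\eta_j^{-2/n}t^2$ is non-increasing in both $\eta_j$ and $\rho_j$.

\subsection{Continuous Transitions: One Hidden Layer}

For $n=2$ we have $L_j=\kappa_j\sigma^4-2(\eta_j-\beta)\sigma^2$. The unique minimizer on $\sigma\ge0$ is $\sigma_j^*=\sqrt{\max(\eta_j-\beta,0)/\kappa_j}$.

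\medskip
\noindent\textbf{Proof of (MM)(b):} Let $\Theta$ be critical, and let $\nu$ be the largest singular value of $N$. Pairing \eqref{eq:grad} with $\Theta$ gives $2\ip{N}{\W}+\beta\|\Theta\|^2=0$. The error is convex in $\W$, so every $\Theta'$ satisfies
\[
\cL(\Theta')-\cL(\Theta)\ge2\ip{N}{\W'}+\beta\|\Theta'\|^2\ge(\beta-\nu)\|\Theta'\|^2 .
\]
Thus $\Theta$ is a global minimum if $\nu\le\beta$.

If $\nu>\beta$, take unit vectors with $Ne=\nu u$ and $N^Tu=\nu e$. The critical equations $W^{(2)T}N=-\beta W^{(1)}$ and $W^{(1)}N^T=-\beta W^{(2)T}$ give
\[
\nu W^{(2)T}u=-\beta W^{(1)}e,\qquad \nu W^{(1)}e=-\beta W^{(2)T}u .
\]
Hence $W^{(1)}e=W^{(2)T}u=0$. The layers are balanced by \eqref{eq:master}, so $\ker W^{(1)T}=\ker W^{(2)}$, and their common rank is less than $m\le d_1$. Take a unit vector $h$ in this kernel. Adding $t(he^T-uh^T)$ to $\Theta$ changes $\W$ by $-t^2ue^T$, and changes $\cL$ by $2(\beta-\nu)t^2+O(t^4)$. So $\Theta$ is a strict saddle.\qed

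\subsection{Discontinuous Transitions: Deeper Networks}

Let $n\ge3$. The positive critical points of $L_j$ solve
\begin{equation}
\beta=\eta_j\sigma^{n-2}-\kappa_j\sigma^{2n-2},\qquad\text{and there}\qquad L_j''=2n\bigl(n\kappa_j\sigma^{2n-2}-(n-2)\beta\bigr).\label{eq:scalar}
\end{equation}
The function $\eta_j\sigma^{n-2}-\kappa_j\sigma^{2n-2}$ rises from $0$ to its maximum $\beta_j^{\rm det}$, at $\sigma^n=\frac{(n-2)\eta_j}{(2n-2)\kappa_j}$, and then falls. So, besides its local minimum at $0$, the potential has a non-degenerate maximum followed by a non-degenerate minimum when $\beta<\beta_j^{\rm det}$. These merge into an inflection point at $\beta=\beta_j^{\rm det}$ and are absent above it.

Similarly, $L_j(\sigma)<0$ means $\beta<(2\eta_j\sigma^{n-2}-\kappa_j\sigma^{2n-2})/n$. The right side has maximum $\beta_j^*$, at $\sigma^n=\frac{(n-2)\eta_j}{(n-1)\kappa_j}$. The minimizer of $L_j$ is therefore unique for $\beta\ne\beta_j^*$. It jumps from $0$ to this value of $\sigma$ as $\beta$ falls through $\beta_j^*$.

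\subsubsection{From the Potentials to the Full Landscape: Proof of (MM)(c)}

By (OP) the critical point is aligned, so Tab.~\ref{tab} applies. Every sign there is evident except in the second row. That row lists twice the eigenvalues of
\begin{equation}
M_{ab}=\begin{pmatrix}\kappa_bz+\beta&c\\c&\kappa_az+\beta\end{pmatrix},\qquad z=z_{ab},\quad c=c_{ab}.\label{eq:M}
\end{equation}
The trace is positive, so we only need the sign of the determinant.

\medskip
\noindent\textbf{One learned feature} ($a\in\cS$, $b\notin\cS$)\textbf{:} Here $z=\sigma_a^{2n-2}$, and \eqref{eq:scalar} gives $c=-(\eta_b/\eta_a)(\kappa_az+\beta)$. Hence
\begin{equation}
\det M_{ab}=\frac{\kappa_az+\beta}{\eta_a^2}\Bigl[\kappa_a\kappa_b(\rho_a-\rho_b)\,z+\beta(\eta_a^2-\eta_b^2)\Bigr].\label{eq:exchange}
\end{equation}
For ordered data this vanishes if $a,b$ are tied, and otherwise has the sign of $b-a$. So one of these blocks has a negative eigenvalue exactly when $\cS$ is not leading.

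\medskip
\noindent\textbf{Two learned features} ($a,b\in\cS$)\textbf{:} Write $\sigma_a/\sigma_b=e^x$ and $f(p)=\sinh(px)/(p\sinh x)$, with $f\equiv1$ if $x=0$. Then $h_p=(\sigma_a\sigma_b)^{p-1}pf(p)$ and $f(1)=1$. The function $f$ is convex, being a power series in $p^2$ with non-negative coefficients. If $L_a''(\sigma_a),L_b''(\sigma_b)\ge0$, then \eqref{eq:scalar} gives $(n-2)\beta\le n\sqrt{\kappa_a\kappa_b}(\sigma_a\sigma_b)^{n-1}$. Using convexity, this bound and the Cauchy--Schwarz inequality in turn,
\[
|c|=\beta(n-1)f(n-1)\le\beta(n-2)f(n)+\beta\le\sqrt{\kappa_a\kappa_b}\,z+\beta\le\sqrt{(\kappa_az+\beta)(\kappa_bz+\beta)} .
\]
So $\det M_{ab}\ge0$, strictly if both second derivatives are positive.

\medskip
\noindent\textbf{Conclusion:} The Hessian $H$ is thus positive semidefinite exactly when $\cS$ is leading and $L_j''(\sigma_j)\ge0$ for all $j\in\cS$. If one of these derivatives vanishes, then $\sigma_j$ is an inflection point, and decreasing it lowers the loss. This is the non-strict saddle.

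Suppose they are all positive. Let $\Gamma$ be the compact group of block-diagonal orthogonal matrices commuting with $K$ and $Y$. It acts by conjugation and preserves $\cL$. The kernel of $H$ is spanned by the directions $[A,\Theta]$ with $A$ hidden and antisymmetric (App.~\ref{app:hess}), and by one direction for each tied pair $a\in\cS$, $b\notin\cS$. The latter is the vector $(1,1)$ of $M_{ab}$. By \eqref{eq:Xab} it is a multiple of $[A,\Theta]$ for
\[
A=\rv_b\rv_a^T-\rv_a\rv_b^T+\lv_b\lv_a^T-\lv_a\lv_b^T .
\]
So $\ker H$ is tangent to the $\Gamma$-orbit of $\Theta$.

The usual Morse--Bott argument finishes the proof. Given $\Theta'$ near $\Theta$, let $\Theta+X$ be a point of its orbit closest to $\Theta$. Then $\|X\|\le\|\Theta'-\Theta\|$, and $\ip{X}{[A,\Theta]}=\ip{X}{[A,\Theta+X]}=0$ for every generator $A$ of $\Gamma$. Hence $X\perp\ker H$, and for $\Theta'$ close enough,
\[
\cL(\Theta')=\cL(\Theta)+\tfrac12\ip{X}{HX}+O(\|X\|^3)\ge\cL(\Theta).
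\]
So $\Theta$ is a local minimum.\qed

\section{Discussion}\label{sec:disc}

\subsection{Beyond the Ordering Condition}

In \cite{LEW} the critical points are described under alignment alone, while the spectra that decide stability are computed for $K=I$. Alignment alone is not enough for the complete description.

\begin{proposition}
Suppose the data are aligned and of full rank but not ordered, so that $\eta_a>\eta_b$ and $\rho_a<\rho_b$ for some $a,b\le m$.
\begin{enumerate}
\item[(i)] For every $n\ge2$ there is an open interval of $\beta$ on which $\cL$ has critical points that are not aligned.
\item[(ii)] For $n\ge3$ and small $\beta$, the aligned state with $\cS=\{j:\eta_j\ge\eta_a\}$, and with each $\sigma_j$ ($j\in\cS$) at the positive minimum of $L_j$, is a strict saddle.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Put $\mu=\kappa_a\kappa_b(\rho_b-\rho_a)/(\eta_a^2-\eta_b^2)>0$. Then $\eta_a^2/(\kappa_a+\mu)=\eta_b^2/(\kappa_b+\mu)=:\gamma$. For $0<\varphi<\pi/2$, the vector $e=\rv_a\cos\varphi+\rv_b\sin\varphi$ therefore satisfies $Y^TYe=\gamma(K+\mu I)e$. Set
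\[
u=Ye/\|Ye\|,\qquad \sigma^n=\gamma/\|Ye\|,\qquad \beta=\mu\sigma^{2n-2},
\]
and let $\Theta$ be a single chain as in \eqref{eq:chain}, with gain $\sigma$, from $e$ to $u$. Then $N^Tu=-\mu\sigma^ne$. Since $Ne$ is parallel to $u$, also $Ne=-\mu\sigma^nu$. Hence $J^*N=-\beta\Theta$, and $\Theta$ is critical. It is not aligned, because $e$ is not an eigenvector of $Y^TY$. As $\varphi$ varies, $\beta$ sweeps an open interval.

(ii) As $\beta\to0$ we have $\sigma_a^n\to\eta_a/\kappa_a$, so \eqref{eq:exchange} becomes negative.
\end{proof}

For aligned full-rank data, \eqref{eq:order} is thus necessary and sufficient for every critical point to be aligned at every $\beta$. The global transitions in (P) do not depend on it.

\subsection{Comparison to the Original Statement}

The theorem makes two further statements of \cite{LEW} precise, for $n\ge3$ and ordered data. First, non-strict saddles occur at the isolated values $\beta_j^{\rm det}$, as \cite{CJW} showed for whitened inputs. Second, the local minimum of rank $r\ge1$ is optimal among models of rank at most $r$ exactly when $\beta\le\beta_r^*$. For $\beta_r^*<\beta<\beta_r^{\rm det}$ it is metastable, and removing feature $r$ lowers the loss. The dynamical calculations and numerical experiments of \cite{LEW} are separate from the static result and are not treated here.

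\section{Summary \& Outlook}

\noindent\textbf{At the macroscopic level}, balance and Jensen's inequality give the cascade of global minima for all aligned full-rank data without a bottleneck. \textbf{At the microscopic level}, the identity \eqref{eq:master} gives the spectrum at every critical aligned state and, for ordered data, all critical points and their types. We leave open the classification of local minima for $n\ge3$ when the data are not ordered. The identity itself holds for arbitrary covariances, so it may be useful there and beyond alignment.

\appendix

\section{Critical Points \& Optima}\label{app:crit}

\begin{lemma}
Let $\Theta$ be balanced and $Q=W^{(1)T}W^{(1)}$. Then $\W^T\W=Q^n$. If $\W=\sum_j\sigma_j^nu_je_j^T$ is any singular value decomposition with all $\sigma_j>0$, then $\Theta$ has the form \eqref{eq:chain} with end vectors $\vv_j^{(0)}=e_j$ and $\vv_j^{(n)}=u_j$. In particular, $\|\Theta\|^2=n\sum_j\sigma_j^2$.
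\end{lemma}

\begin{proof}
On the hidden spaces $\Theta^T\Theta=\Theta\Theta^T$. By induction, $\Theta^T\Theta^{k+1}=\Theta^kQ$ on $V_0$ for $0\le k<n$. Hence $(\Theta^k)^T\Theta^k=Q^k$ on $V_0$ for $k\le n$. The case $k=n$ gives $\W^T\W=Q^n$ and so $Qe_j=\sigma_j^2e_j$. For each $k$, the vectors $\vv_j^{(k)}=\sigma_j^{-k}\Theta^ke_j$ are therefore orthonormal, and $W^{(k)}\vv_j^{(k-1)}=\sigma_j\vv_j^{(k)}$. Taking traces in the balance relations gives $\|W^{(k)}\|^2=\tr Q=\sum_j\sigma_j^2$. So $W^{(k)}$ vanishes on the orthogonal complement of the $\vv_j^{(k-1)}$.
\end{proof}

\subsection{Critical Points: Proof of (OP)}

\noindent\textbf{Aligned states:} At \eqref{eq:chain} we have $\W=\sum_j\sigma_j^n\lv_j\rv_j^T$, so $\cL=\sum_jL_j(\sigma_j)$. Also $N=\sum_{j\le m}\nu_j\lv_j\rv_j^T$ with $\nu_j=\kappa_j\sigma_j^n-\eta_j$. By \eqref{eq:grad}, $\frac12\nabla\cL$ is given by \eqref{eq:chain} with $\sigma_j$ replaced by $\nu_j\sigma_j^{n-1}+\beta\sigma_j=L_j'(\sigma_j)/(2n)$. Since $L_j'(0)=0$, this proves the criterion. At a critical aligned state,
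\begin{equation}
\nu_j=-\beta\sigma_j^{2-n}\quad(j\in\cS),\qquad \nu_j=-\eta_j\quad(j\notin\cS).\label{eq:nu}
\end{equation}
Every critical point is balanced, by the hidden blocks of \eqref{eq:master}. With the Lemma, this also proves the statement about frames in (MM)(a).

\medskip
\noindent\textbf{No other critical points:} Let the data be ordered and let $\Theta$ be critical. The two outer blocks of \eqref{eq:master} read
\begin{equation}
\W^TY=Q^nK+\beta Q,\qquad Y\W^T=\W K\W^T+\beta W^{(n)}W^{(n)T}.\label{eq:outer}
\end{equation}
By the second equation $Y\W^T$ is symmetric. By the first, so is $Y^TY(Q^nK+\beta Q)=Y^T(Y\W^T)Y$. In the basis $(\rv_j)$ this symmetry says
\begin{equation}
\kappa_a\kappa_b(\rho_a-\rho_b)\,(Q^n)_{ab}+\beta(\eta_a^2-\eta_b^2)\,Q_{ab}=0 .\label{eq:sym}
\end{equation}
Rotate each tied class so that $Q_{ab}=0$ for tied $a\ne b$. Fix $a\le m$. If $b$ is not tied to $a$, the two coefficients in \eqref{eq:sym} are not both zero and do not have opposite signs. Hence $Q_{ab}(Q^n)_{ab}\le0$ for all $b\ne a$.

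Put $q=Q_{aa}\ge0$. The matrix $(Q-qI)(Q^n-q^nI)$ is positive semidefinite, with kernel $\ker(Q-qI)$. Its $(a,a)$ entry is $\sum_{b\ne a}Q_{ab}(Q^n)_{ab}\le0$, so $\rv_a$ lies in this kernel. Write $Q\rv_a=\sigma_a^2\rv_a$. Then $\|\W\rv_a\|=\sigma_a^n$, and by \eqref{eq:outer},
\[
\eta_a^2\,\W\rv_a=\W Y^TY\rv_a=Y\W^TY\rv_a=\eta_a(\kappa_a\sigma_a^{2n}+\beta\sigma_a^2)\,\lv_a .
\]
Thus $\W\rv_a=\sigma_a^n\lv_a$. For $b>m$, the $(b,b)$ entry of the first equation in \eqref{eq:outer} is $0=\kappa_b\|\W\rv_b\|^2+\beta Q_{bb}$, so $\W\rv_b=0$. By the Lemma, $\Theta$ is aligned.\qed

\subsection{Rank-Restricted Optima: Proof of (P)}

The facts about the scalar potentials were proved in Sec.~\ref{sec:main}. It remains to compare $\cL$ with them.

Among the factorizations of a given $\W$, one has least norm. It satisfies $\ip{\Theta}{[A,\Theta]}=0$ for all hidden $A$, so it is balanced by \eqref{eq:dual}. Write a singular value decomposition as $\W=\sum_iu_iw_i^T$, with orthonormal $u_i$ and singular values $\|w_i\|>0$. By the Lemma, every factorization of $\W$ satisfies
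\begin{equation}
\cL\ge\sum_i\Bigl(w_i^TKw_i-2u_i^TYw_i+n\beta\|w_i\|^{2/n}\Bigr),\label{eq:schatten}
\end{equation}
and equality requires balance.

Consider one summand, with coordinates $x_j=\lv_j^Tu_i$ and $y_j=\rv_j^Tw_i$. Put $t_j=|y_j/x_j|^{1/n}$ if $j\le m$ and $x_j\ne0$, and $t_j=0$ otherwise. The weights $x_j^2$ sum to one, so Jensen's inequality gives
\[
\|w_i\|^{2/n}\ge\Bigl(\sum_jx_j^2t_j^{2n}\Bigr)^{1/n}\ge\sum_jx_j^2t_j^2 .
\]
Moreover $y_j^2\ge x_j^2t_j^{2n}$ and $x_jy_j\le x_j^2t_j^n$. The summand is thus at least $\sum_{j\le m}x_j^2L_j(t_j)\ge\sum_{j\le m}x_j^2\ell_j$. With the projector $P=\sum_iu_iu_i^T$ we obtain
\begin{equation}
\cL\ge\sum_{j\le m}\|P\lv_j\|^2\,\ell_j .\label{eq:bound}
\end{equation}
The coefficients lie in $[0,1]$ and sum to at most $\rank\W$, and all $\ell_j\le0$. For $\rank\W\le p$, the right side is therefore at least the sum of the $p$ smallest $\ell_j$. An aligned state attains this value.

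Now suppose that each $L_j$ has a unique minimizer $\sigma_j^*$, and put $\W_*=\sum_j(\sigma_j^*)^n\lv_j\rv_j^T$. At a global minimum all the inequalities above are equalities. This forces $y_j=(\sigma_j^*)^nx_j$ for $j\le m$ and $y_j=0$ for $j>m$. Hence $w_i=\W_*^Tu_i$ and $\W=P\W_*$. It also forces $P\lv_j=\lv_j$ whenever $\ell_j<0$, that is, whenever $\sigma_j^*>0$. So $\W=\W_*$, and the Lemma shows that $\Theta$ is aligned.\qed

\section{Hessian Spectrum: Proof of (MM)(a)}\label{app:hess}

Fix a critical aligned state with Hessian $H$. Differentiating \eqref{eq:master} in the direction $X$ and using $\nabla\cL=0$ gives
\begin{equation}
\tfrac12[HX,\Theta^T]=[(JX)K,\W^T]+[N,(JX)^T]+\beta\bigl([X,\Theta^T]+[X,\Theta^T]^T\bigr).\label{eq:dmaster}
\end{equation}
Let $\Pi$ project onto the span of all $\vv_j^{(k)}$ with $j\in\cS$ and $0\le k\le n$. Then $\Theta=\Pi\Theta\Pi$, and $N$ commutes with $\Pi$.

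\medskip
\noindent\textbf{Symmetry sector:} Pair \eqref{eq:dmaster} with a hidden $A$. The first two terms on the right have only outer blocks and drop out. Since $X$ is arbitrary and $H$ is symmetric, \eqref{eq:dual} gives
\begin{equation}
H[A,\Theta]=2\beta\,[A+A^T,\Theta].
\end{equation}
So symmetric $A$ give the eigenvalue $4\beta$, and antisymmetric $A$ give $0$. If such an $A$ commutes with $\Theta$, then $A\Theta^k\rv_j=\Theta^kA\rv_j=0$, so $A\Pi=0$. Conversely, $A\Pi=0$ implies $\Pi A=0$ and $[A,\Theta]=0$. The multiplicities therefore count the free entries of $A\Pi$, which number $\frac12r(r\pm1)+r(d_k-r)$ in hidden layer $k$.

\medskip
\noindent\textbf{Null sector:} This consists of the $X$ with $\Pi X=X\Pi=0$. For these $JX=0$. The remaining terms in the derivative of $J^*N$ are products of one $N$, one $X^T$ and $n-2$ factors $\Theta^T$. They vanish if a factor $\Theta^T$ is present. By \eqref{eq:grad}, $HX=2\beta X$ for $n\ge3$.

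For $n=2$ we get $HX=2(\beta X+X^TN+NX^T)$. The sector is then spanned by $h\rv_b^T\pm\lv_bh^T$ with $b\notin\cS$, $h\in V_1$ and $\Pi h=0$. These have eigenvalues $2(\beta\mp\eta_b)$. For $b>m$ only one of the two terms exists, and $\eta_b=0$.

\medskip
\noindent\textbf{Massive sector:} This is the range of $J^*$. With $E_{ab}=\lv_a\rv_b^T$ for $a\le d_n$ and $b\le d_0$, it is spanned by
\begin{equation}
X_{ab}=J^*E_{ab}=\sum_{k=1}^n\sigma_a^{n-k}\sigma_b^{k-1}\,\vv_a^{(k)}\vv_b^{(k-1)T},\qquad a\in\cS\text{ or }b\in\cS .\label{eq:Xab}
\end{equation}
Here $0^0=1$, and terms with zero coefficient are omitted. All other $J^*E_{ab}$ vanish. Applying $J$ gives $JX_{ab}=z_{ab}E_{ab}$, so the $X_{ab}$ are orthogonal with squared norms $z_{ab}>0$.

The symmetry and null sectors lie in $\ker J$, and they are orthogonal to each other by \eqref{eq:dual}. So the three sectors are mutually orthogonal. They fill parameter space, because
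\[
r(d_0+d_n-r)+\sum_{k=1}^{n-1}r(2d_k-r)+\sum_{k=1}^n(d_k-r)(d_{k-1}-r)=\sum_{k=1}^nd_kd_{k-1}.
\]
Since $H$ is symmetric and preserves the other two sectors, it preserves the massive one.

A massive vector is determined by its commutator with $\Theta^T$. Indeed, by \eqref{eq:tele}, $[J^*E,\Theta^T]=0$ means $E\W^T=0$ and $\W^TE=0$. Then $E$ has no rows or columns in $\cS$, so $J^*E=0$.

Now put $X=X_{ab}$ in \eqref{eq:dmaster}, and write $z=z_{ab}$, $c=c_{ab}$. By \eqref{eq:tele},
\begin{equation}
\tfrac12[HX_{ab},\Theta^T]=(\kappa_bz+\beta)[E_{ab},\W^T]+[zN+\beta\W,E_{ab}^T].\label{eq:massive}
\end{equation}
The last commutator equals $(z\nu_b+\beta\sigma_b^n)\lv_b\lv_a^T-(z\nu_a+\beta\sigma_a^n)\rv_b\rv_a^T$. We claim that
\begin{equation}
z\nu_b+\beta\sigma_b^n=c\,\sigma_a^n ,\label{eq:coef}
\end{equation}
and likewise with $a$ and $b$ interchanged. If $b\notin\cS$, both sides equal $-\eta_b\sigma_a^{2n-2}$. If $b\in\cS$, then \eqref{eq:nu} and $z=\sigma_b^{2n-2}+\sigma_a^2h_{n-1}$ turn the left side into $-\beta\sigma_b^{2-n}\sigma_a^2h_{n-1}$. This equals $c\,\sigma_a^n$, with both sides zero if $a\notin\cS$.

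By \eqref{eq:coef}, the last commutator in \eqref{eq:massive} is $c\,(\sigma_a^n\lv_b\lv_a^T-\sigma_b^n\rv_b\rv_a^T)=c\,[E_{ba},\W^T]$. Using \eqref{eq:tele} once more, we conclude that
\begin{equation}
\boxed{\ \tfrac12HX_{ab}=(\kappa_bz_{ab}+\beta)\,X_{ab}+c_{ab}\,X_{ba}.\ }
\end{equation}
For $a=b$ we have $z=n\sigma_a^{2n-2}$ and $c=-(n-1)\beta$, which gives the first row of Tab.~\ref{tab}. For distinct $a,b\le m$, the operator $\frac12H$ acts on the pair $X_{ab},X_{ba}$ as the matrix \eqref{eq:M}, which gives the second row. If one index exceeds $m$, then $c=0$ and $X_{ab}$ is itself an eigenvector. Together with $\kappa_j\sigma_j^{2n-2}+\beta=\eta_j\sigma_j^{n-2}$ for $j\in\cS$, this gives the third and fourth rows.\qed

\end{document}
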